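# Spectral Clustering at Every Imbalance: One Tree Approximates All Clusters with a Dirichlet Eigengap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering favors balanced partitions and can miss small clusters. Qian and Saligrama proposed to modulate node degrees, collect candidate cuts, and select among them by a size-constrained minimum cut (PCut). We show that one hierarchy of candidates serves all levels of imbalance. For a node set $S$, let $r(S)$ be the ratio of its first two Dirichlet eigenvalues. For any connected weighted graph on $n$ nodes we compute, in polynomial time, a tree of at most $2n-1$ sets. The first Dirichlet eigenvector of *every* $S$ lies within squared distance $C\,r(S)$ of the normalized indicator of one of these sets. The constant $C$ is absolute, and the order of the error is optimal. For clusters defined by cut values we prove that a second tree exists, though we do not compute it efficiently. It approximates every set whose boundary is small enough relative to its internal expansion, with no increase in cut value. Finally, for any $K$, we match every $K$-way PCut partition whose parts have large internal spectral gaps, within a factor close to 2 and with slightly relaxed sizes.

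## 1 Introduction

Clusters in real data can differ greatly in size. Spectral clustering handles this poorly, because the ratio cut (RCut) and normalized cut (NCut) objectives reward balance. Halving a large cluster can score better than detaching a small one.

Qian and Saligrama [1] responded by modulating node degrees over a family of parameters. They run spectral clustering on each resulting graph and keep the cheapest partition whose parts are large enough. This works only if the candidates include the clusters that are present. Their analysis gives the limiting value of a fixed hyperplane cut, and leaves that requirement open. We ask whether a small family of candidates can contain all clusters of a graph, whatever their number and sizes.

**Our Contributions:**
We show that such a family exists and can be taken to be a single tree.

1. For any connected weighted graph we compute one tree in polynomial time. It approximates the ground state of each node set $S$ with squared error $O(r(S))$, where $r(S)$ is the ratio of the first two Dirichlet eigenvalues (Theorem 1). The bound is informative once $r(S)$ is below an absolute constant. It does not depend on the size of $S$, on how deeply clusters are nested, or on the rest of the graph. The candidates come from a one-parameter family of degree modulations.
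2. There is also one tree for all sets whose cut value is at most $1/200$ of their mass times their internal expansion. Each such set is close to a member whose cut value is *no larger* (Theorem 2). This is an existence result.
3. Dynamic programming on the first tree approximates $K$-way PCut for any $K$. The output costs at most $2+O(\theta)$ times any feasible partition in which each part's cut per node is at most $\theta^2$ times its internal spectral gap. Here $\theta$ is small, and the size bound is relaxed by a factor $1-9\theta$ (Theorem 3).

Both error rates are optimal up to constants. The two trees cannot be replaced by one.

**Related Work:**
Nadler and Galun [2] traced failures of spectral clustering to clusters with different relaxation times. Blassel, Lelièvre and Stoltz [3] use the Dirichlet eigenvalue ratio to define metastable states, and optimize it locally. The guarantees of [4,5] concern one partition under a gap condition on the whole graph. Decompositions into expanders [6,7] also return one partition.

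Zhu, Lattanzi and Mirrokni [8] recover an individual cluster when its internal spectral gap exceeds its conductance by a factor logarithmic in its volume. Makarychev, Makarychev and Vijayaraghavan [9] obtain constant-factor bicriteria cuts when a spectral expander is planted. Recent work [10] gives sublinear algorithms for clusters of arbitrary size under noise.

The goal of a tree that contains every good clustering is due to Balcan, Blum and Vempala [11], who achieve it under conditions on pairwise similarities. Kapralov et al. [12] recover a hierarchy that is assumed to organize the whole graph. Three classical trees exist in every graph. Extreme sets [13] form a tree, but one low-degree node can prevent a cluster from being extreme. The tree of tangles [14] separates highly connected regions from one another. Räcke's tree [15] approximates cut values within a polylogarithmic factor. To our knowledge, no earlier tree is known to approximate every cluster of an arbitrary graph with an error independent of size and depth.

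We borrow several tools. Diagonal corrections to a graph matrix go back to Donath and Hoffman and to Boppana [16]. Testing a unit-vector program by giving a hidden set a fresh direction is the "crude SDP" idea of [17,9], which we use in a smooth form. Lemma 2 is a Dirichlet version of the step-function approximation in [18]. Trimming is standard in expander decomposition [19]. Theorem 3 uses flow improvement [20], and its factor 2 arises as it does for isolating cuts [21].

Section 2 defines clusters and explains the obstacles to a tree. Section 3 gives the algorithm and Section 4 the results. Section 5 contains examples, and Section 6 concludes. All proofs are in the appendix.

## 2 Clusters without a Balance Condition

Throughout, $G=(V,w)$ is a connected undirected graph with $n\ge2$ nodes and nonnegative edge weights. It has degrees $d_v$ and Laplacian $L=D-W$. Each node has a mass $m_v>0$, and $M=\operatorname{diag}(m_v)$. The choice $m_v=1$ corresponds to RCut, and $m_v=d_v$ to NCut. Write $m(S)=\sum_{v\in S}m_v$ and $\operatorname{cut}(S)=w(S,V\setminus S)$. For functions on $V$ put

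$$
\langle f,f'\rangle=\sum_v m_vf_vf'_v,\qquad
\mathcal E(f)=\sum_{\{u,v\}}w_{uv}(f_u-f_v)^2,\qquad
\operatorname{Var}_A(f)=\min_c\sum_{v\in A}m_v(f_v-c)^2 .
$$

The normalized indicator of $S$ is $e_S=\mathbf 1_S/\sqrt{m(S)}$. The $K$-way PCut problem of [1] is

$$
\min\sum_{i=1}^K\operatorname{cut}(C_i)\quad\text{over partitions }C_1,\dots,C_K\text{ of }V\text{ with all }|C_i|\ge\delta n .
$$

A *tree* is a family of nonempty subsets of $V$, including $V$ and all singletons, in which any two members are nested or disjoint. It has at most $2n-1$ members.

### 2.1 RCut, NCut and Local Ratios

RCut and NCut compare the boundary of a cluster with cuts elsewhere in the graph. This comparison is where imbalance enters. The following ratios compare the boundary of a set only with its own interior.

**Definition 1.** For $|S|\ge2$, let $\lambda_1(S)\le\lambda_2(S)$ be the two smallest eigenvalues of $L_Sf=\lambda M_Sf$, where $L_S,M_S$ are principal submatrices. The *ground state* $g_S$ is a nonnegative unit eigenvector for $\lambda_1(S)$, extended by zero. The *spectral ratio* is $r(S)=\lambda_1(S)/\lambda_2(S)$.

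A small $r(S)$ means that a random walk equilibrates in $S$ much faster than it leaves.

**Definition 2.** The *internal expansion* $h(S)$ is the largest $h$ such that $w(Y,S\setminus Y)\ge h\min\{m(Y),m(S\setminus Y)\}$ for all $Y\subseteq S$. When $h(S)>0$, the *cut ratio* is $q(S)=\operatorname{cut}(S)/(h(S)m(S))$.

Let $\mu(S)$ be the second Laplacian eigenvalue of the induced graph $G[S]$, with masses $m$. Then $\lambda_1(S)\le \operatorname{cut}(S)/m(S)$ and $\lambda_2(S)\ge\mu(S)$. For singletons set $\lambda_2=\mu=h=\infty$ and $g_S=e_S$.

Expanding in eigenvectors shows that every $f$ supported in $S$ satisfies

$$
\|f-\langle f,g_S\rangle g_S\|^2\le \mathcal E(f)/\lambda_2(S). \tag{1}
$$

If $f$ is also nonnegative and nonzero, it follows that

$$
\big\|f/\|f\|-g_S\big\|^2\le \frac{2\,\mathcal E(f)}{\lambda_2(S)\|f\|^2}. \tag{2}
$$

### 2.2 From Candidates to a Tree

An accurate list of clusters does not immediately give a tree. The errors of many small candidates can together cover a large cluster. Also, making the candidates nested passes errors from children to parents, and clusters can be nested to a depth of order $n$.

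We deal with both problems by ordering clusters by time scale. At one scale, we trim candidates until any two are disjoint or almost equal. Across scales, we maintain a Poincaré inequality for the current partition. Each round of merging multiplies the old error by at most 5, while the time scale grows by 10. The errors therefore form a geometric series.

## 3 Our Algorithm

Let $w_{\min}$ be the least positive edge weight and $m_{\min}$ the least mass. Put $\lambda_{\min}=w_{\min}/(n\,m(V))$ and $\lambda_{\max}=2\max_v d_v/m_v$. For $2\le|S|<n$, both $\lambda_1(S)$ and $\lambda_2(S)$ lie in $[\lambda_{\min},\lambda_{\max}]$. The lower bound follows from Cauchy–Schwarz along a path leaving $S$.

> **Main Algorithm: Cluster Tree by Degree Modulation**
>
> 1. For each parameter $\gamma$, modulate the degrees so that every node has a spectral embedding of length one.
> 2. Collect the spherical caps of these embeddings.
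> 3. For each rate $\tau$, trim the caps to blocks and keep a disjoint subfamily.
> 4. Going from fast rates to slow ones, merge parts by majority vote.

**(1) Degree modulation.** Let $\gamma$ range over the powers of two in $[\lambda_{\min}/(8m(V)),\,\lambda_{\max}/m_{\min}]$. Let $X$ minimize

$$
\Phi(X)=\operatorname{tr}(LX)+\frac\gamma2\sum_{u,v}m_um_vX_{uv}^2
\quad\text{subject to } X\succeq0,\ \ X_{vv}=1\text{ for all }v. \tag{3}
$$

Let $y_v$ be the multiplier of the constraint $X_{vv}=1$. Replace each degree $d_v$ by $d_v-y_v$, leaving $W$ unchanged. Take an orthonormal eigenbasis $(L-\operatorname{diag}y)\phi_j=\nu_jM\phi_j$, and embed $v$ as

$$
x_v=\Big(\sqrt{-\nu_j/\gamma}\;\phi_j(v)\Big)_{j:\,\nu_j<0}. \tag{4}
$$

Lemma 1 shows that $X_{uv}=x_u\cdot x_v$.

**(2) Candidate sets.** Compute $\tilde X$ within $0.01$ of $X$ in every entry. For each node $z$, record the *cap* $U=\{v:\tilde X_{zv}\ge0.96\}$.

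**(3) Blocks.** Let $\tau$ range over the powers of ten in $[\lambda_{\min}/1000,\,\lambda_{\max}]$. Define

$$
H=\tau(\tau M+L)^{-1}M,\qquad H^U=\tau(\tau M_U+L_U)^{-1}M_U .
$$

The matrix $H$ is stochastic and $m_uH(u,v)$ is symmetric. Expanding the inverses as sums over walks gives $0\le H^U\le H$ entrywise on $U\times U$. Write $H(v,A)=\sum_{u\in A}H(v,u)$.

A nonempty set $A$ is a *$\tau$-block* if

- **(B1)** $H(v,A)\ge0.9$ for all $v\in A$;
- **(B2)** $\frac12\sum_{u,v\in A}m_uH(u,v)(f_u-f_v)^2\ge0.8\operatorname{Var}_A(f)$ for all $f$.

Its *leak* is $\ell(A)=\sum_{v\in A}m_vH(v,V\setminus A)$.

The *$\tau$-core* of $U$ is the largest $B\subseteq U$ with $H^U(v,B)\ge0.9$ for all $v\in B$. It is found by repeatedly deleting nodes that violate this condition. Compute the $\tau$-cores of all caps and discard those that are not $\tau$-blocks. Scan the rest in order of increasing leak. Keep each one that is disjoint from those already kept at this rate.

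**(4) Merging.** Start with the partition $\mathcal P$ into singletons and process the rates in decreasing order. For each block $A$ kept at the current rate, merge all parts $P\in\mathcal P$ with $m(P\cap A)>m(P)/2$. The kept blocks are disjoint, so these merges do not conflict. The output $\mathcal T$ consists of $V$ and every part that ever occurs.

**Remark:**
The algorithm needs neither $K$ nor $\delta$. Its modulation differs from that of [1], where density ranks determine the number of neighbors. Here only the diagonal of $L$ changes, and the convex program (3) determines it.

## 4 Analysis

Our main result covers all subsets of $V$ at once. In the algorithmic statements, weights and masses are rational.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every connected weighted graph with positive node masses, the algorithm runs in deterministic polynomial time and returns a tree $\mathcal T$ such that*

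$$
\min_{N\in\mathcal T}\|g_S-e_N\|^2\le C\,\frac{\lambda_1(S)}{\lambda_2(S)}\qquad\text{for every nonempty }S\subseteq V .
$$

The proof has three steps.

1. A set with small spectral ratio has nearly the same ground state as some cap, and that cap has a comparably small ratio.
2. At its own time scale, the cap is represented by a kept block.
3. The merges made at all faster scales together disturb this block by only $O(r(S))$.

For a set with a small cut, the theorem bounds the misclassified mass.

**Corollary 1.** *There is an absolute constant $C_1$ such that every $S$ with $\mu(S)>0$ has a member $N\in\mathcal T$ with $m(N\triangle S)\le C_1\operatorname{cut}(S)/\mu(S)$.*

For clusters defined by cuts alone, a tree exists that loses nothing in cut value.

**Theorem 2.** *Every connected weighted graph with positive node masses has a tree $\mathcal T_{\rm cut}$ with the following property. For every $S$ with $q(S)\le1/200$, some $N\in\mathcal T_{\rm cut}$ satisfies*

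$$
\operatorname{cut}(N)\le\operatorname{cut}(S),\qquad m(N\triangle S)\le106\,q(S)\,m(S),\qquad h(N)\ge h(S)/50 .
$$

The construction of $\mathcal T_{\rm cut}$ searches over all subsets, and we claim no efficient algorithm for it. The first tree does give an efficient algorithm for PCut.

**Theorem 3.** *There are absolute constants $\theta_0,C>0$ and a polynomial-time algorithm with the following property. Its input is a connected weighted graph with unit masses, an integer $K\ge2$, and rationals $\delta>0$ and $0<\theta\le\theta_0$. Suppose $S_1,\dots,S_K$ is any partition of $V$ with*

$$
|S_i|\ge\delta n\quad\text{and}\quad \operatorname{cut}(S_i)\le\theta^2\mu(S_i)|S_i|\qquad\text{for all }i .
$$

*Then the algorithm returns a partition $C_1,\dots,C_K$ with*

$$
|C_i|\ge(1-9\theta)\delta n\quad\text{for all }i,\qquad \sum_i\operatorname{cut}(C_i)\le(2+C\theta)\sum_i\operatorname{cut}(S_i).
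$$

**Imbalanced Data & the Cluster Tree:**
Each ratio in these statements involves one cluster only. A large cluster may mix more slowly than a small one leaks, which is the multiscale difficulty identified in [2]. The errors in Theorems 1 and 2 are relative to the cluster itself, so a small cluster is approximated as accurately as a large one with the same ratio.

## 5 Examples

### 5.1 A Small Cluster beside a Long One

Join a clique $S$ on $k$ nodes by one edge to a path on $p$ nodes, with unit weights and masses. Then $\operatorname{cut}(S)=1$ and $\mu(S)=k$. By Corollary 1, $S$ itself belongs to $\mathcal T$ once $k>C_1$, for every $p$.

Now fix $K$ and let $p$ grow. Disjoint tent functions on the path show that the $K$-th eigenvalue of $L$ is $O(K^2/p^2)$. Let $f$ be a unit vector in the span of the first $K$ eigenvectors. Some path node has $f_u^2\le1/p$, and $(f_v-f_u)^2\le(p+1)\mathcal E(f)$ for all $v$. Hence $\langle f,e_S\rangle^2=O(kK^2/p)$. The clique becomes orthogonal to the space used by ordinary spectral clustering.

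### 5.2 The Error Rates Are Optimal

Take the complete graph with unit weights and masses, and fix a rational $\varepsilon\in(0,1/2]$. Every $S$ of size $(1-\varepsilon)n$ has $g_S=e_S$, $r(S)=\varepsilon$ and $q(S)\le4\varepsilon$.

There are $\binom n{\varepsilon n}$ such sets. A given $N$ satisfies $|N\triangle S|\le\varepsilon n/2$ for at most $\sum_{j\le\varepsilon n/2}\binom nj$ of them, an exponentially small fraction. So for large $n$, any family of polynomial size leaves some $S$ with $|N\triangle S|>\varepsilon n/2$ for all its members $N$. For this $S$,

$$
\|g_S-e_N\|^2>r(S)/2\qquad\text{and}\qquad |N\triangle S|>q(S)|S|/8 .
$$

### 5.3 Two Trees Are Needed

Take two copies of a path with $p\ge4$ unit edges. Give the endpoints mass 1 and the other nodes mass $p^{-2}$. Join the two copies of each node $v$ by an edge of weight $a\,m_v$, where $a=p^{-1/2}$. This is a ladder with four heavy corners.

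One rail $S_1$ has $h(S_1)\ge1/2$, so $q(S_1)\le2a$. Let $S_2$ consist of all nodes except the two right corners. On a single path with its right end grounded, a linear test function gives $\lambda_1\le1/p$, and grounding the left end as well gives $\lambda_2\ge1$. The rungs add $0$ or $2a$ to each eigenvalue, so $r(S_2)\le a/2$. By (2), $g_{S_2}$ concentrates equally on the two left corners as $p\to\infty$.

A set close to $S_1$ and a set close to $g_{S_2}$ each contain two corners and share exactly one. They cannot lie in the same tree.

## 6 Conclusion

In any connected weighted graph, the sets with a large Dirichlet eigenvalue gap form a single hierarchy, up to an error of optimal order. Degree modulation finds this hierarchy in polynomial time. For these clusters it supplies the complete candidate family that the approach of [1] calls for. Clusters defined by cuts form a second hierarchy.

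The constants in Theorems 1 and 3 are large, and we have not tested the algorithm on data. A nearly linear time construction and the complexity of finding $\mathcal T_{\rm cut}$ remain open.

## Appendix: Proofs of Theorems

The letter $C$ denotes an absolute constant that may change between occurrences. A quantity is *small* if it is below a suitable absolute constant. Euclidean lengths of embedding vectors are written $|x|$. For a partition $\mathcal P$, put $\operatorname{Var}_{\mathcal P}=\sum_{P\in\mathcal P}\operatorname{Var}_P$. Lemmas 1–6 follow the proofs of the theorems and do not depend on them.

### Proof of Theorem 1

*Running time.* There are polynomially many values of $\gamma$ and $\tau$. The objective (3) is strongly convex with modulus $\gamma m_{\min}^2$. Solving it to additive error $10^{-5}\gamma m_{\min}^2$ therefore gives $\tilde X$. In the off-diagonal coordinates, the feasible set is bounded and contains a ball of radius $1/n$ about the identity. The ellipsoid method [22] thus applies. All other steps use exact rational linear algebra, including (B2), which is a test of positive semidefiniteness.

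*Reduction to caps.* Singletons and $V$ are members of $\mathcal T$, so the claim holds for them. If $r(S)$ is not small, it holds by enlarging $C$. Otherwise Lemma 3 gives a cap $U$ with $r(U)\le Cr(S)$ and $\|g_U-g_S\|^2\le Cr(S)$. It suffices to treat a cap $U$ with $2\le|U|<n$ and with $r=r(U)$ small. Write $g=g_U$.

*The kept block.* Choose the rate with $\lambda_2(U)/1000<\tau\le\lambda_2(U)/100$. By Lemma 4, the $\tau$-core $B$ of $U$ is a $\tau$-block, and for some $s>0$,

$$
\|\mathbf 1_B-\sqrt s\,g\|^2\le Crs,\qquad \ell(B)\le Crs .
$$

The scan keeps a block $A$ that meets $B$ and has $\ell(A)\le\ell(B)$, possibly $B$ itself. Lemma 5 gives $m(A\triangle B)\le Crs$. Hence $\|\mathbf 1_A-\sqrt s\,g\|^2\le Crs$.

*The merge.* Let $\mathcal P$ be the partition just before rate $\tau$. Let $N$ be the union of the parts with a strict majority in $A$. Since $\operatorname{Var}_P(\mathbf 1_A)=m(P\cap A)\,m(P\setminus A)/m(P)$,

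$$
m(N\triangle A)=\sum_{P\in\mathcal P}\min\{m(P\cap A),m(P\setminus A)\}
\le2\operatorname{Var}_{\mathcal P}(\mathbf 1_A)
\le4\|\mathbf 1_A-\sqrt s\,g\|^2+4s\operatorname{Var}_{\mathcal P}(g).
$$

Lemma 6 gives $\operatorname{Var}_{\mathcal P}(g)\le\lambda_1(U)/\tau\le1000r$. Therefore $\|\mathbf 1_N/\sqrt s-g\|^2\le Cr$. In particular $N$ is nonempty, so $N\in\mathcal T$. Normalizing a vector at most doubles its distance from a unit vector, so $\|e_N-g\|^2\le Cr$. ∎

### Proof of Corollary 1

Put $\rho=\operatorname{cut}(S)/(\mu(S)m(S))$. Then $r(S)\le\rho$, and (2) gives $\|e_S-g_S\|^2\le2\rho$. By Theorem 1, some $N\in\mathcal T$ has

$$
C\rho\ge\|e_S-e_N\|^2\ge\frac{m(S\triangle N)}{m(S)+m(S\triangle N)} .
$$

If $C\rho\le1/2$, this gives $m(S\triangle N)\le2C\rho\,m(S)$. Otherwise any singleton in $S$ satisfies the same bound. ∎

### Proof of Theorem 2

We use the two standard inequalities

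$$
\operatorname{cut}(Z\cup P)+\operatorname{cut}(Z\cap P)\le\operatorname{cut}(Z)+\operatorname{cut}(P),\qquad
\operatorname{cut}(Z\setminus P)+\operatorname{cut}(P\setminus Z)\le\operatorname{cut}(Z)+\operatorname{cut}(P). \tag{5}
$$

Call a nonempty set $P$ *firm* if every proper subset with at least half its mass has a strictly larger cut. Singletons are firm. If $P$ is firm and $Y\subseteq P$ has $m(Y)\le m(P)/2$, then $\operatorname{cut}(P\setminus Y)\ge\operatorname{cut}(P)$. This rearranges to

$$
w(Y,P\setminus Y)\ge\operatorname{cut}(Y)/2. \tag{6}
$$

*Construction.* Let $\sigma$ decrease through finitely many consecutive powers of ten, enough to meet $(h/50,h/5]$ for every finite positive value $h=h(S)$. Start from the partition into singletons. We maintain that, just before level $\sigma$, every part of $\mathcal P$ is firm and has internal expansion at least $10\sigma$.

Call $A$ *admissible* if it is a union of parts, is firm, and satisfies $h(A)\ge\sigma$ and $\operatorname{cut}(A)\le\sigma m(A)/2$. Scan the admissible sets in order of increasing cut. Keep each one that is disjoint from those already kept at this level, and make each kept set a single part. This preserves the invariant for level $\sigma/10$. Let $\mathcal T_{\rm cut}$ consist of $V$ and all parts that occur.

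*Rounding.* For any set $Z$, let $Z^{\mathcal P}$ be the union of the parts with a strict majority in $Z$. Suppose $Z$ splits a part $P$. By (5) and firmness, adding $P$ to $Z$ strictly lowers the cut when $Z$ holds a strict majority of $P$. Otherwise, removing $P$ strictly lowers it. Treating the parts in turn, and using their expansion, gives

$$
\operatorname{cut}(Z^{\mathcal P})\le\operatorname{cut}(Z),\qquad m(Z\triangle Z^{\mathcal P})\le\frac{\operatorname{cut}(Z)}{10\sigma}. \tag{7}
$$

The first inequality is strict unless $Z=Z^{\mathcal P}$.

*Admissible sets that meet are close.* Let $A,A'$ be admissible with $I=A\cap A'\neq\emptyset$. If $I$ had at most half the mass of each, firmness would contradict the second inequality in (5). So assume $m(I)>m(A)/2$. Then

$$
\sigma\min\{m(I),m(A'\setminus I)\}\le w(I,A'\setminus I)\le\operatorname{cut}(A)<\sigma m(I),
$$

so $\sigma m(A'\setminus I)\le\operatorname{cut}(A)$. Also $\sigma m(A\setminus I)\le w(I,A\setminus I)\le\operatorname{cut}(A')$. Hence

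$$
m(A\triangle A')\le\big(\operatorname{cut}(A)+\operatorname{cut}(A')\big)/\sigma. \tag{8}
$$

*Every cluster is close to an admissible set.* Singletons belong to the tree, so fix $S$ with $|S|\ge2$ and $q=q(S)\le1/200$. Put $s=m(S)$, $h=h(S)$ and $b=\operatorname{cut}(S)=qhs$. Take the level with $h/50<\sigma\le h/5$. By (7), $\operatorname{cut}(S^{\mathcal P})\le b$ and $m(S\triangle S^{\mathcal P})\le5qs$.

Among the subsets of $S^{\mathcal P}$ with mass at least $s/4$, let $A$ be an inclusion-minimal minimizer of the cut. Then $\operatorname{cut}(A)\le b$ and $m(A\cap S)\ge s/4-5qs>qs$. The expansion of $S$ forces $m(S\setminus A)\le qs$. Thus

$$
m(A\triangle S)\le6qs .
$$

Every subset with half the mass of $A$ has mass at least $s/4$, so $A$ is firm. The set $A^{\mathcal P}$ lies in $S^{\mathcal P}$ and has mass at least $m(A)-5qs\ge s/4$. Strictness in (7) then gives $A=A^{\mathcal P}$. Moreover $\operatorname{cut}(A)\le50q\sigma s\le\sigma m(A)/2$.

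It remains to show $h(A)\ge\sigma$. By (6), it suffices to rule out a set $Y\subseteq A$ with $m(Y)\le m(A)/2$ and $\operatorname{cut}(Y)<2\sigma m(Y)$. For such a set, (7) gives

$$
0.8\,m(Y)\le m(Y^{\mathcal P})\le1.2\,m(Y)\le 2s/3 .
$$

Each part inside $Y^{\mathcal P}$ has a majority in $S$. So $m(S\cap Y^{\mathcal P})\ge0.4\,m(Y)$, and also $m(S\setminus Y^{\mathcal P})\ge s/3\ge0.4\,m(Y)$. Therefore

$$
\operatorname{cut}(Y)\ge\operatorname{cut}(Y^{\mathcal P})\ge0.4\,h\,m(Y)\ge2\sigma m(Y),
$$

a contradiction. Thus $A$ is admissible.

The scan keeps a set $N$ that meets $A$ and has $\operatorname{cut}(N)\le\operatorname{cut}(A)\le b$. It satisfies $h(N)\ge\sigma>h/50$. By (8), $m(N\triangle A)\le2b/\sigma\le100qs$, so $m(N\triangle S)\le106qs$. ∎

### Proof of Theorem 3

*Improving each member.* Let $\kappa$ range over the powers of two between $w_{\min}/n$ and $2\sum_{\{u,v\}}w_{uv}/\theta$. For each $N\in\mathcal T$ and each $\kappa$, minimize $\operatorname{cut}(Z)+\kappa|Z\triangle N|$ by a maximum flow. Among these minimizers and $N$ itself, let $Z_N$ have the least cut subject to $|Z_N\triangle N|\le2\theta|N|$.

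*Selection.* Choose $K$ distinct members $N$ that minimize $\sum\operatorname{cut}(Z_N)$ under two constraints. Each chosen $N$ has $|N|\ge(1-\theta)\delta n$. The chosen members strictly inside it cover at most $\theta|N|$ nodes. A dynamic program does this in polynomial time. Its state for a subtree is the number of members chosen and the number of nodes they cover.

*A feasible selection.* Corollary 1 gives members $N_i$ with $|N_i\triangle S_i|\le C_1\theta^2|S_i|$. For small $\theta$, each $N_i$ is large enough and has a strict majority in $S_i$. In particular the $N_i$ are distinct. If $N_j\subsetneq N_i$, then $N_j\cap S_j\subseteq N_i\setminus S_i$. These sets are disjoint for different $j$, so such $N_j$ cover at most $2|N_i\setminus S_i|\le\theta|N_i|$ nodes. The selection is feasible.

Put $b_i=\operatorname{cut}(S_i)>0$, and take $\kappa$ between $b_i/(\theta|S_i|)$ and twice that value. Comparing the minimizer $Z$ for $N_i$ with $S_i$ gives

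$$
\operatorname{cut}(Z)+\kappa|Z\triangle N_i|\le(1+2C_1\theta)\,b_i .
$$

For small $\theta$ this implies $|Z\triangle N_i|\le2\theta|N_i|$. The optimal selection therefore costs at most $(1+2C_1\theta)\sum_ib_i$.

*Forming the partition.* For a chosen $N$, let $N^\circ$ be $N$ minus the chosen members strictly inside it. The sets $N^\circ$ are disjoint, and $|Z_N\setminus N^\circ|\le3\theta|N|$. Group the nodes into atoms by their membership in the $K$ sets $Z_N$. Give an atom the label $N$ if $N^\circ$ holds a strict majority of it, and an arbitrary label if there is no such $N$.

An atom inside $Z_N$ that is not labeled $N$ has at least half its nodes outside $N^\circ$. Such atoms contain at most $6\theta|N|$ nodes in total. So at least $(1-8\theta)|N|\ge(1-9\theta)\delta n$ nodes receive the label $N$. An edge between different labels is cut by some $Z_N$. The label classes therefore have total cut at most $2\sum\operatorname{cut}(Z_N)$. ∎

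### Lemmas

**Lemma 1.** *Program (3) has a unique minimizer $X$. There is a vector $y$ with*

$$
L-\operatorname{diag}y+\gamma MXM\succeq0,\qquad y_v\ge\gamma m_v\sum_um_uX_{uv}^2, \tag{9}
$$

*for which $X$ is the Gram matrix of the embedding (4).*

*Proof.* The objective is strictly convex, the feasible set is compact, and the identity is strictly feasible. The optimality conditions give $y$ with $R=L-\operatorname{diag}y+\gamma MXM\succeq0$ and $RX=0$. The diagonal of $RX=0$ reads

$$
y_v=\sum_uw_{uv}(1-X_{uv})+\gamma m_v\sum_um_uX_{uv}^2,
$$

which proves (9). The matrices $M^{-1/2}RM^{-1/2}$ and $\gamma M^{1/2}XM^{1/2}$ are positive semidefinite and have product zero. They are therefore the positive and negative parts of their difference, $M^{-1/2}(L-\operatorname{diag}y)M^{-1/2}$. This gives (4). ∎

**Lemma 2.** *Let $|S|\ge2$ and let $r=r(S)$ be small. There are sets $A\subseteq T\subseteq S$ and a function $\eta$ with $\mathbf 1_A\le\eta\le\mathbf 1_T$ such that, with $s=m(A)$,*

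$$
\|g_S-e_A\|^2\le Cr,\qquad m(T\setminus A)\le Crs,\qquad \mathcal E(\eta)\le C\lambda_1(S)\,s .
$$

*Proof.* Write $g=g_S$. Let $t>0$ be a median of $g$ under the probability measure $g^2m$. Consider $\xi=\min(1,t/g)$ and $\xi=\min(1,g/t)$. The products $g\xi$ are respectively 1-Lipschitz and 2-Lipschitz functions of $g$. By (1), the variances of the two choices of $\xi$ are at most $r$ and $4r$.

Each $\xi$ equals 1 with probability at least $1/2$. So $(\mathbb E\xi-1)^2\le2\operatorname{Var}\xi$, and hence $\mathbb E(\xi-1)^2\le3\operatorname{Var}\xi$. That is,

$$
\|(g-t)_+\|^2\le3r,\qquad \|g\,(1-g/t)_+\|^2\le12r .
$$

Put $A=\{g\ge t/2\}$. Wherever $g\le t$, we have $|g-t\mathbf 1_A|\le2g(1-g/t)$. Hence $\|g-t\mathbf 1_A\|^2\le51r$. This gives the first claim, and also $t^2\ge1/(4s)$.

Put $T=\{g>t/4\}$ and $\eta=\min\{1,(4g/t-1)_+\}$. Then $m(T\setminus A)\le16\cdot51r/t^2$ and $\mathcal E(\eta)\le16\lambda_1(S)/t^2$. ∎

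**Lemma 3.** *Let $2\le|S|<n$ and let $r=r(S)$ be small. Some cap $U$ has $r(U)\le Cr$ and $\|g_U-g_S\|^2\le Cr$.*

*Proof.* Write $\alpha=\lambda_1(S)$, $\beta=\lambda_2(S)$ and $g=g_S$. Take $A,T,\eta,s$ from Lemma 2. Choose $\gamma$ in the grid with $\beta/8\le\gamma s\le\beta/4$, and let $x$ be its embedding. Let $\bar x$ be the $m$-weighted mean of $x$ on $A$, and put

$$
J=\sum_{\{u,v\}}w_{uv}\eta_u\eta_v|x_u-x_v|^2,\qquad
\Xi=\sum_{v\in A}m_v|x_v-\bar x|^2=s(1-|\bar x|^2).
$$

*Step 1: the eigenvalue gap controls $\Xi$.* For unit vectors,

$$
|\eta_ux_u-\eta_vx_v|^2=(\eta_u-\eta_v)^2+\eta_u\eta_v|x_u-x_v|^2 .
$$

Let $\zeta=\sum_vm_v\eta_vg_vx_v$, so that $|\zeta|^2\le\|\eta\|^2\le2s$. Applying (1) to each coordinate of $\eta x$ gives $\sum_vm_v|\eta_vx_v-g_v\zeta|^2\le(J+\mathcal E(\eta))/\beta$. Therefore

$$
\Xi\le\sum_{v\in A}m_v\big|x_v-\zeta/\sqrt s\big|^2\le\frac{2(J+\mathcal E(\eta))}\beta+4s\|g-e_A\|^2\le\frac{2J}\beta+Crs. \tag{10}
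$$

*Step 2: optimality controls $J$.* Put $\omega=\pi\eta/2$ and add one coordinate, setting $x'_v=(\cos\omega_v\,x_v,\ \sin\omega_v)$. The Gram matrix $X'$ is feasible for (3). Since $\cos\omega_u\cos\omega_v\le1-\sin\omega_u\sin\omega_v\le1-\eta_u\eta_v$,

$$
|x'_u-x'_v|^2=\cos\omega_u\cos\omega_v\,|x_u-x_v|^2+2-2\cos(\omega_u-\omega_v)
\le(1-\eta_u\eta_v)|x_u-x_v|^2+(\omega_u-\omega_v)^2 .
$$

Thus $\operatorname{tr}(LX')\le\operatorname{tr}(LX)-J+C\alpha s$.

Outside $T\times T$ we have $|X'_{uv}|\le|X_{uv}|$. On $T\times T$, the sum of $m_um_v(X'_{uv})^2$ is at most $m(T)^2$. The corresponding sum for $X$ is at least

$$
\sum_{u,v\in A}m_um_v(2X_{uv}-1)=s^2-2s\,\Xi .
$$

Now $\Phi(X)\le\Phi(X')$ and (10) give

$$
J\le C\alpha s+\frac\gamma2\big(m(T)^2-s^2\big)+\gamma s\,\Xi\le C\alpha s+J/2 .
$$

Hence $J\le C\alpha s$ and $\Xi\le Crs$.

*Step 3: a cap with a slow test function.* The $m$-weighted average over $z\in A$ of $\sum_{v\in A}m_v(1-X_{zv})$ equals $\Xi$. Fix $z$ for which this sum is at most $\Xi$. Its cap satisfies

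$$
\{v:X_{zv}\ge0.97\}\subseteq U\subseteq\{v:X_{zv}\ge0.95\}.
$$

Let $\chi_v=\min\{1,50(X_{zv}-0.97)_+\}$ and $\psi=\eta\chi$. Then $\psi$ is supported in $U\cap T$. It equals 1 on $A$, except on a set of mass at most $100\,\Xi$. So $\|\psi-\mathbf 1_A\|^2\le Crs$ and $m(U)\ge s/2$.

When $\eta_u\le\eta_v$, write $\psi_u-\psi_v=\eta_u(\chi_u-\chi_v)+(\eta_u-\eta_v)\chi_v$. This gives

$$
\mathcal E(\psi)\le2\cdot50^2J+2\mathcal E(\eta)\le C\alpha s,
$$

so $\lambda_1(U)\le C\alpha$.

*Step 4: the cap has no second slow function.* Let $f$ be supported in $U$ and satisfy the single linear condition $\sum_vm_vf_vX_{zv}=0$. By Cauchy–Schwarz,

$$
\Big|\sum_vm_vf_vx_v\Big|^2=\Big|\sum_vm_vf_v(x_v-X_{zv}x_z)\Big|^2\le(1-0.95^2)\,m(U)\|f\|^2\le0.1\,m(U)\|f\|^2 .
$$

For $u,v\in U$ we have $X_{uv}\ge2(0.95)^2-1>0.8$. So (9) yields

$$
\mathcal E(f)\ge\sum_vy_vf_v^2-\gamma\Big|\sum_vm_vf_vx_v\Big|^2\ge0.54\,\gamma\,m(U)\|f\|^2 .
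$$

By the max–min principle, $\lambda_2(U)\ge\beta/32$. Hence $r(U)\le Cr$.

Finally, (2) applied to $\psi$ on $U$ gives $\|\psi/\|\psi\|-g_U\|^2\le Cr$. Both $\psi/\|\psi\|$ and $g_S$ are within squared distance $Cr$ of $e_A$. ∎

**Lemma 4.** *Let $2\le|U|<n$, let $r=r(U)$ be small, and let $\lambda_2(U)/1000<\tau\le\lambda_2(U)/100$. The $\tau$-core $B$ of $U$ is a $\tau$-block. For some $s>0$, both $\|\mathbf 1_B-\sqrt s\,g_U\|^2$ and $\ell(B)$ are at most $Crs$.*

*Proof.* Write $g=g_U$ and $Q=H^U$. Take $A$ and $s$ from Lemma 2 applied to $U$. The operator $Q$ is self-adjoint with eigenvalues $\tau/(\tau+\lambda_j(U))$. So $\langle g,(I-Q)g\rangle\le1000r$, and $Q$ has norm at most $0.01$ on $g^\perp$. Since $0\preceq I-Q\preceq I$,

$$
a:=\langle\mathbf 1_A,(I-Q)\mathbf 1_A\rangle\le2s\big(1000r+\|g-e_A\|^2\big)\le Crs .
$$

Also, every $Z\subseteq U$ with $\|g\mathbf 1_Z\|^2\le0.09$ satisfies

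$$
\langle\mathbf 1_Z,Q\mathbf 1_Z\rangle\le\langle\mathbf 1_Z,g\rangle^2+0.01\,m(Z)\le0.1\,m(Z). \tag{11}
$$

*Most of $A$ lies in $B$.* Run the deletion process starting from $A$, one node at a time. We show by induction that the deleted set $Z$ has mass at most $20a$. If $v$ is deleted next, then

$$
0.1\,m_v<m_v\big(1-Q(v,A)\big)+m_vQ(v,Z). \tag{12}
$$

The right side is at most $a+m(Z)$. So $Z'=Z\cup\{v\}$ has mass at most $230a$. It follows that $\|g\mathbf 1_{Z'}\|^2\le2m(Z')/s+2\|g-e_A\|^2\le Cr\le0.09$. Summing (12) over all deletions so far and using (11) gives

$$
0.1\,m(Z')\le a+\tfrac12\langle\mathbf 1_{Z'},Q\mathbf 1_{Z'}\rangle\le a+0.05\,m(Z').
$$

So $m(Z')\le20a$, which completes the induction. The surviving set lies in $B$. Hence $m(A\setminus B)\le20a$, and $B$ is nonempty.

*Most of $B$ lies in $A$.* Inequality (11) applies to $Z=B\setminus A$, because $\|g\mathbf 1_Z\|\le\|g-e_A\|$. Thus

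$$
0.9\,m(Z)\le\langle\mathbf 1_Z,Q\mathbf 1_Z\rangle+\langle\mathbf 1_Z,Q\mathbf 1_A\rangle\le0.1\,m(Z)+a .
$$

Altogether $m(A\triangle B)\le22a$, which gives $\|\mathbf 1_B-\sqrt s\,g\|^2\le Crs$. Since $H\ge Q$ entrywise,

$$
\ell(B)\le\langle\mathbf 1_B,(I-Q)\mathbf 1_B\rangle\le2a+2m(A\triangle B)\le Crs .
$$

*$B$ is a block.* Condition (B1) follows from $H\ge Q$. Both sides of (B2) are unchanged when a constant is added to $f$ on $B$. Since $\langle\mathbf 1_B,g\rangle>0$, we may assume that $f$ is supported in $B$ and orthogonal to $g$. Then

$$
\tfrac12\sum_{u,v\in B}m_uQ(u,v)(f_u-f_v)^2=\sum_{v\in B}m_vQ(v,B)f_v^2-\langle f,Qf\rangle\ge0.89\|f\|^2\ge0.89\operatorname{Var}_B(f).
$$

Replacing $Q$ by $H$ only increases the left side. ∎

**Lemma 5.** *If two $\tau$-blocks $A,B$ meet, then $m(A\triangle B)\le(\ell(A)+\ell(B))/0.7$.*

*Proof.* Apply (B2) for $A$ to $f=\mathbf 1_B$. This gives

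$$
0.8\,\frac{m(A\cap B)\,m(A\setminus B)}{m(A)}\le\sum_{v\in A\cap B}m_vH(v,A\setminus B).
$$

By (B1) for $B$, the right side is at most $0.1\,m(A\cap B)$. Hence $m(A\cap B)\ge\frac78m(A)$. The right side is also at most $\ell(B)$, so $0.7\,m(A\setminus B)\le\ell(B)$. Exchange $A$ and $B$ and add the two bounds. ∎

**Lemma 6.** *The partition $\mathcal P$ held just before rate $\tau$ satisfies $\operatorname{Var}_{\mathcal P}(f)\le\mathcal E(f)/\tau$ for every $f$.*

*Proof.* The claim holds for the partition into singletons. Assume it holds just before rate $\tau$, and let $\mathcal P'$ be the partition just after.

Let $A$ be a kept block and $c$ the mean of $f$ on $A$. Let $P$ have a majority in $A$, and let $f_P$ be the mean of $f$ on $P$. Then

$$
m(P)(f_P-c)^2\le2\sum_{v\in P\cap A}m_v(f_P-c)^2\le4\operatorname{Var}_P(f)+4\sum_{v\in P\cap A}m_v(f_v-c)^2 .
$$

Adding $\operatorname{Var}_P(f)$ to both sides bounds $\sum_{v\in P}m_v(f_v-c)^2$. Summing over the merged parts and including the unchanged ones gives

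$$
\operatorname{Var}_{\mathcal P'}(f)\le5\operatorname{Var}_{\mathcal P}(f)+4\sum_{A\text{ kept}}\operatorname{Var}_A(f).
$$

The kept blocks are disjoint, so (B2) implies

$$
0.8\sum_{A\text{ kept}}\operatorname{Var}_A(f)\le\langle f,(I-H)f\rangle\le\mathcal E(f)/\tau .
$$

The last inequality holds because $\lambda/(\tau+\lambda)\le\lambda/\tau$ for each eigenvalue $\lambda$ of $M^{-1}L$. Therefore $\operatorname{Var}_{\mathcal P'}(f)\le10\,\mathcal E(f)/\tau$. This is the claim for the next rate, $\tau/10$. ∎
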